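# HOW LARGE A PAIRWISE POORLY CONVEX FAMILY CAN BE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Radzik extended a theorem of Bohnenblust, Karlin and Shapley from convex functions to pairwise poorly convex families. We measure the reach of this extension by metric entropy in the uniform norm, for uniformly bounded and uniformly Lipschitz families on a convex body in $\mathbb R^n$, $n\ge2$. The entropy has order $\varepsilon^{-n/2}$ for convex functions and $\varepsilon^{-(n+1)/2}$ for quasi-convex ones. For every $\gamma>1$ we construct a pairwise poorly convex family whose entropy is at least $\varepsilon^{-(n+1)/2}(\log(1/\varepsilon))^{-\gamma}$ for all small $\varepsilon$. We prove that no $\gamma<1$ is possible, even if one only requires nonnegative combinations of two members to be quasi-convex.

2020 *Mathematics Subject Classification*: 26B25, 41A46, 52A41.

*Key words and phrases*: pairwise poorly convex family, quasi-convexity, metric entropy, theorem of the alternative.

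**1. Introduction.** Bohnenblust, Karlin and Shapley (1950) considered families of continuous convex functions on a compact convex subset of $\mathbb R^n$. They showed that if the supremum of the family is everywhere positive, then so is some convex combination of $n+1$ members. This theorem of the alternative fails for quasi-convex functions. Radzik (2020, Theorem 14), following his one-dimensional work (Radzik (2014)), proved it for pairwise poorly convex families of lower semicontinuous functions.

How much does this extension gain, and how much could a further one gain? For a single continuous function on an interval, poor convexity differs very little from quasi-convexity (Radzik (2020, Theorem 3)). For families the situation is less clear. The nonconvex examples in Section 6 of that paper depend on finitely many parameters, so each is far smaller than the family of convex functions.

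We study the question for bounded Lipschitz families, using metric entropy as the measure of size. The closest earlier results are those of Dudley (1974) and Bronshtein (1976). Bronshtein proved that the entropy has order $\varepsilon^{-n/2}$ for bounded Lipschitz convex functions, and order $\varepsilon^{-(n-1)/2}$ for compact convex subsets of a ball in the Hausdorff metric ($n\ge 2$). The second result leads to the order $\varepsilon^{-(n+1)/2}$ for bounded Lipschitz quasi-convex functions.

Quasi-convexity of sums is a rigid property, as Debreu and Koopmans (1982) showed for separable sums. One might therefore expect a pairwise poorly convex family to have at most the convex exponent $n/2$. We show that it can have the quasi-convex exponent $(n+1)/2$. However, for $n\ge2$ it must lose essentially one logarithmic factor on average over the scales, and no more need be lost. We know of no earlier entropy estimates for such families.

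Section 2 contains the definitions and Section 3 the main theorems. The large family is constructed in Section 4. The upper bound is proved in Sections 5 and 6. In Section 7 we deduce a limit on further extensions of Radzik's theorem.

**2. Preliminary notions.** Throughout, $\mathbb U\subset\mathbb R^n$ is compact and convex with nonempty interior. Let $\mathcal L$ be the set of 1-Lipschitz functions $f:\mathbb U\to[-1,1]$. We write $x=(x',x_n)$ with $x'\in\mathbb R^{n-1}$, and $e_n=(0,\dots,0,1)$. Unspecified positive constants $C,c$ depend only on $\mathbb U$.

DEFINITION 1. For $\mathcal F\subset\mathcal L$, the *entropy* $H(\varepsilon,\mathcal F)$ is the logarithm of the largest number of members of $\mathcal F$ whose mutual uniform distances exceed $\varepsilon$.

DEFINITION 2 (Radzik). A family $\mathcal F$ is *pairwise poorly convex* if for any $f,g\in\mathcal F$, any distinct $u_1,u_3\in\mathbb U$ and any $u_2$ strictly between them there is $p\in(0,1)$ such that
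$$f(u_2)\le pf(u_1)+(1-p)f(u_3),\qquad g(u_2)\le pg(u_1)+(1-p)g(u_3).\tag{1}$$

DEFINITION 3. A family $\mathcal F$ is *pairwise quasi-convex* if $\alpha f+\beta g$ is quasi-convex for all $f,g\in\mathcal F$ and $\alpha,\beta\ge0$.

Definition 3 is equivalent to Definition 2 with $p\in[0,1]$ allowed. Indeed, (1) makes every combination quasi-convex. If no such $p$ exists, the segment joining $(f,g)(u_1)$ to $(f,g)(u_3)$ can be strictly separated from $(f,g)(u_2)+\mathbb R^2_+$, which gives a combination that is not quasi-convex. This equivalence is known in vector optimization; see Tanaka (1994) and Kuroiwa (1996). In particular, pairwise poorly convex families are pairwise quasi-convex.

**3. Main theorems on the size of a family.**

THEOREM 1. *Let $n\ge2$, and let $\Phi$ be positive and nonincreasing on some interval $(0,\varepsilon_0]$, with*
$$\int_0^{\varepsilon_0}\varepsilon^{(n+1)/2}\,\Phi(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}<\infty.\tag{2}$$
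*Then there is a pairwise poorly convex family $\mathcal F\subset\mathcal L$ of $C^\infty$ functions such that $H(\varepsilon,\mathcal F)\ge\Phi(\varepsilon)$ for all small $\varepsilon$. The weight $p$ in* (1) *can be chosen independently of $f$ and $g$.*

THEOREM 2. *Let $n\ge2$. Every nonempty pairwise quasi-convex family $\mathcal F\subset\mathcal L$ satisfies*
$$\int_0^{1/100}\frac{\varepsilon^{(n+1)/2}\,H(\varepsilon,\mathcal F)}{(\log\log(1/\varepsilon))^2}\,\frac{d\varepsilon}{\varepsilon}\le C.\tag{3}$$

REMARK 1. Theorem 2 is false for $n=1$. The strictly increasing members of $\mathcal L$ form a pairwise poorly convex family (take $p$ small when $u_1<u_3$), and their entropy has order $1/\varepsilon$.

**4. An example of a large pairwise poorly convex family.**

*Proof of Theorem 1.* Use the coordinates $(x',s)$, where $s=x_n+|x'|^2$. Choose a cube $Q\subset\mathbb R^{n-1}$ of side $a$ and an interval $J$ of length $a$ such that the points with $(x',s)\in Q\times J$ lie in $\mathbb U$.

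For $j\ge j_0$, place $k_j$ intervals of length $4^{-j}$ in $J$, all with disjoint interiors. We call them *layers*; the integers $j_0,k_j$ are chosen below. Over each layer of length $4^{-j}$ place $\lfloor a2^j\rfloor^{n-1}$ nonoverlapping boxes, each the product of a subcube of $Q$ of side $2^{-j}$ with that layer.

Fix a smooth $\chi\ge0$ with maximum 1 and compact support in $(0,1)^n$. For a box $B$ with lower corner $(x_B,s_B)$ and height $4^{-j}$, put
$$\chi_B(x',s)=4^{-j}\chi\bigl(2^j(x'-x_B),\,4^j(s-s_B)\bigr).$$
For a small constant $\eta>0$, define
$$F_\theta=s+w,\qquad w=\eta\sum_B\theta_B\chi_B,\qquad 0\le\theta_B\le1.$$
We take $\eta$ so small that $w$ is $\frac12$-Lipschitz in $(x',s)$.

The function $F_\theta$ is strictly increasing in $s$, maps each layer onto itself, and equals $s$ outside the layers. Hence $\{F_\theta=t\}$ is a graph $s=\varphi_t(x')$, and $\varphi_t$ is either constant or takes its values in one layer. In the latter case implicit differentiation gives, for $\varphi=\varphi_t$,
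$$\varphi_k=-\frac{w_k}{1+w_s},\qquad
\varphi_{kl}=-\frac{w_{kl}+w_{ks}\varphi_l+w_{ls}\varphi_k+w_{ss}\varphi_k\varphi_l}{1+w_s}.$$
In a layer of length $4^{-j}$, the derivatives $w_k,w_{kl},w_{ks},w_{ss}$ are bounded by $C\eta$ times $2^{-j},1,2^j,4^j$, respectively. Thus $\|D^2\varphi_t\|\le C\eta\le1$ for small $\eta$, whatever $j$ is.

Therefore $\{F_\theta\le t\}$ is the region under the strictly concave graph $x_n=\varphi_t(x')-|x'|^2$. Together with strict monotonicity in $x_n$, this gives
$$F_\theta(u_2)<\max\{F_\theta(u_1),F_\theta(u_3)\}$$
whenever $u_2$ is strictly between $u_1$ and $u_3$.

For a fixed triple, the vectors $(F_\theta(u_2)-F_\theta(u_1),\,F_\theta(u_2)-F_\theta(u_3))$ form a compact convex set disjoint from $\mathbb R^2_+$. Some functional $(p,1-p)$ with $p\in[0,1]$ is strictly negative on this set. By compactness we can move $p$ into $(0,1)$. This gives (1) with one weight for all $\theta$.

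Choose $K$, depending only on $\mathbb U$, so that all $F_\theta/K$ belong to $\mathcal L$. Let $\mathcal F$ consist of those $F_\theta/K$ with finitely many nonzero $\theta_B$, and put $\kappa=\eta/K$. Taking $\theta_B\in\{0,1\}$ on the boxes of height $4^{-j}$, we get
$$H(\varepsilon,\mathcal F)\ge k_j\lfloor a2^j\rfloor^{n-1}\log2\qquad\text{for }\kappa4^{-j-1}\le\varepsilon<\kappa4^{-j}.$$
Let $k_j$ be the least integer for which the right side is at least $\Phi(\kappa4^{-j-1})$. By (2), $\sum_j k_j4^{-j}<\infty$. Hence the layers fit into $J$ when $j_0$ is large. ■

REMARK 2. Filling $J$ with layers of one length gives, for each small $\varepsilon$, a pairwise poorly convex family with entropy at least $c\varepsilon^{-(n+1)/2}$ at that scale. This is the order for all quasi-convex members of $\mathcal L$, as one sees by applying Bronshtein's bound to $O(1/\varepsilon)$ sublevel sets. Thus Theorem 2 expresses a competition between different scales.

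**5. Regret and three ways of propagating upper bounds.** In this section and the next, $d=n-1\ge1$ and $\mathcal F\subset\mathcal L$ is pairwise quasi-convex. The number $\varepsilon$ is small in terms of $\mathbb U$. We put
$$N=\varepsilon^{-(n+1)/2},\quad \lambda=\log(1/\varepsilon),\quad L=\lceil\lambda^3\rceil,\quad m=L^{2n},\quad b=\varepsilon^{1/4},$$
$$\delta=\sqrt\varepsilon/L,\quad \sigma=\sqrt\varepsilon/m,\quad \beta=\sigma^2/L,\quad T=Lm^2\varepsilon,\quad R=L^5m^4\varepsilon .$$

A *chart* is one of the $2n$ coordinate systems obtained by moving a coordinate to the last place and possibly reversing its sign. We work in a fixed chart. Let $\mathbb U\subset[-D,D]^n$, $Y=[-D-1,D+1]^d$ and $Y^+=[-D-2,D+2]^d$. For a nonempty compact convex $P\subset\mathbb U$ and $y\in\mathbb R^d$, set
$$q(x,y)=x_n+\tfrac12|x'-y|^2,\qquad A_P(y)=\min_{x\in P}q(x,y).$$
This is the envelope of Moreau (1965) of the lower boundary of $P$. It plays the role of the nearest-point map in Dudley (1974). An affine function $\ell$ on $\mathbb R^d$ is a *minorant* of $P$ if $w_n\ge\ell(w')$ for all $w\in P$.

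LEMMA 1.

(a) *$A_P$ is convex and $A_P-\frac12|\cdot|^2$ is concave. Hence, for a convex combination $y=\sum\theta_jy_j$,*
$$0\le\sum\theta_jA_P(y_j)-A_P(y)\le\tfrac12\sum\theta_j|y_j-y|^2.$$

(b) *For $x\in P$,*
$$q(x,y_1)-A_P(y_1)\le2[q(x,y)-A_P(y)]+|y_1-y|^2.$$

(c) *The minimizer $v$ of $q(\cdot,y)$ on $P$ is unique. If $y\in Y^+$, $x\in P$ and $q(x,y)\le A_P(y)+e$ with $e\le1$, then $|x-v|\le C\sqrt e$.*

(d) *Fix $x\in\mathbb R^n$ and let $G=A_P-q(x,\cdot)$. Every minorant satisfies $G(x'+\nabla\ell)\ge\ell(x')-x_n$. For every $y$, some minorant satisfies $\ell(x')-x_n\ge G(y)$.*

*Proof.* Part (a) holds because $q$ is jointly convex and $q(x,y)-\frac12|y|^2$ is affine in $y$. For (b), combine the identity
$$q(x,y_1)=2q(x,y)-q(x,2y-y_1)+|y_1-y|^2$$
with $q(x,2y-y_1)\ge A_P(2y-y_1)\ge2A_P(y)-A_P(y_1)$.

If $v$ is a minimizer at $y$, first-order optimality shows that $\ell(w')=v_n+(y-v')\cdot(w'-v')$ is a minorant. For all $x$,
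$$q(x,y)-A_P(y)=x_n-\ell(x')+\tfrac12|x'-v'|^2.$$
This gives (c) and the second claim of (d). For the first claim, note that $\ell(w')+\frac12|w'-x'-\nabla\ell|^2$ is smallest at $w'=x'$. ■

For $r>A_{\mathbb U}(y)$, let $B(y,r)=\{x\in\mathbb U:q(x,y)\le r\}$. Define the *regret*
$$\rho(y,r)=\min_{x\in B(y,r)}\ \sup_{k\in\mathcal F}\Bigl[k(x)-\min_{B(y,r)}k\Bigr].$$
It measures how far the members of $\mathcal F$ are from having a common minimizer on $B(y,r)$. It is continuous, since $B(y,r)$ varies continuously in the Hausdorff metric. It does not depend on $\varepsilon$. We shall show that, up to a small error, entropy at scale $\varepsilon$ comes only from places where $\rho$ is close to $\varepsilon$ on a logarithmic scale.

Fix $f\in\mathcal F$. For $t\ge\min f$, write $K_t=\{f\le t\}$ and $A(t,y)=A_{K_t}(y)$, and let $x(t,y)$ be the corresponding minimizer. The next lemma deals with small regret.

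LEMMA 2. *Let $y\in Y^+$ and $\operatorname{dist}(x(t,y),\partial\mathbb U)>b$, and suppose that*
$$\rho(y,A(t,y))\le\beta,\qquad A(t,y)-A(t+\beta,y)\le\sigma^2.\tag{4}$$
*For $h\in\mathcal F$ put $u(z)=\min_{B(z,A(t,z))}h$. Then*
$$u(y_1)\le u(y)+\beta+2\sigma^2+|y_1-y|^2\qquad\text{for }|y_1-y|\le3\sqrt\varepsilon.$$

*Proof.* Let $x$ attain the minimum defining $\rho(y,A(t,y))$. Then $h(x)\le u(y)+\beta$ and $x\in K_{t+\beta}$. Both $x$ and $x(t,y)$ minimize $q(\cdot,y)$ on $K_{t+\beta}$ up to $\sigma^2$. By Lemma 1(c), $\operatorname{dist}(x,\partial\mathbb U)>b/2$.

By Lemma 1(b), $q(x,y_1)\le A(t,y_1)+e$ with $e=2\sigma^2+|y_1-y|^2$. Thus $x-e\,e_n\in B(y_1,A(t,y_1))$, and the claim follows since $h$ is 1-Lipschitz. ■

Large regret will provide lines on which the next lemma applies. Its starting point is the monotonicity of ratios in Radzik (2020, Theorem 8).

LEMMA 3. *Let $a,z_0,\dots,z_r\in\mathbb U$ lie on a line in this order, with $r\le m^2$ and $f(z_j)=f(z_0)-j\varepsilon$. Suppose that some $k\in\mathcal F$ satisfies $k(z_j)\ge k(a)+\varepsilon$ for all $j$. Then one can select at most $Cm\lambda$ of the $z_j$ so that every $h\in\mathcal F$ with $h\le f+3\varepsilon$ at the selected points has $h\le f+4\varepsilon$ at all the $z_j$.*

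*Proof.* Put $\kappa_j=k(z_{j+1})-k(z_j)$. Apply (1), with $p\in[0,1]$, to $f,k$ and the triple $a,z_j,z_{j+1}$. The inequality for $f$ gives $p\ge\varepsilon/2$, and that for $k$ gives $\kappa_j\ge p\varepsilon$. So $\varepsilon^2/2\le\kappa_j\le2$.

For the triple $z_{j-1},z_j,z_{j+1}$ we get $p\ge1/2$ and $\kappa_j\ge p(\kappa_{j-1}+\kappa_j)$. So $\kappa_j$ is nondecreasing.

We can therefore cut the sequence into at most $Cm\lambda$ runs, each of at most $m$ steps, within which $\kappa_j$ varies by a factor of at most $1+1/m$. Select the endpoints of the runs.

Let $z_j$ lie in the run from $z_i$ to $z_l$. Apply (1) to $h,k$ and $z_i,z_j,z_l$. The inequality for $k$ gives
$$p\le\frac{k(z_l)-k(z_j)}{k(z_l)-k(z_i)}\le\Bigl(1+\frac1m\Bigr)\frac{l-j}{l-i}.$$
Hence $h(z_j)\le f(z_l)+3\varepsilon+p(l-i)\varepsilon\le f(z_j)+4\varepsilon$. ■

Information along finitely many lines can miss sharp edges of a sublevel set. The last lemma shows that these are cheap to recover. It is a form of the principle that a thin cap has a large dual cap, used in polytope approximation by Arya, da Fonseca and Mount (2012).

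Given $x$ and $y$, introduce the affine coordinates
$$\xi(w)=w'-x',\qquad \zeta(w)=w_n-x_n-(y-x')\cdot\xi(w)=q(w,y)-q(x,y)-\tfrac12|\xi(w)|^2.$$
A *probe* at $(x,y)$ is a segment on which $|\xi|\le\delta$ and $\zeta\le\varepsilon$, and on which $\zeta$ takes both values $\pm\varepsilon$.

LEMMA 4. *Let $P\subset K\subset\mathbb U$ be nonempty compact convex sets. Let $x\in K$ and $\operatorname{dist}(y,Y)\le1/2$, with $A_P(y)\ge q(x,y)+4\varepsilon$. Suppose that some probe at $(x,y)$ either misses $K$ or meets $P$. Then $P'=\operatorname{conv}(P\cup\{x\})$ satisfies*
$$\int_{Y^+}(A_P-A_{P'})\ge cL/N.$$

*Proof.* Let $G=A_P-q(x,\cdot)$. We first find $g$ with $|g|\ge L\sqrt\varepsilon/8$ and $G(y+g)\ge0$. By Lemma 1(d), it suffices to find such a $g$ and some $e\ge0$ with $e-\zeta+g\cdot\xi\le0$ on $P$.

The same lemma supplies a function $\mu_0=4\varepsilon-\zeta+g_0\cdot\xi$ that is nonpositive on $P$. If $|g_0|\ge L\sqrt\varepsilon/8$, take $g=g_0$. Otherwise $\mu_0>0$ on the probe. The probe then misses $P$, and hence misses $K$.

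Choose a nonconstant affine function $\mu_1=-e_1+s\zeta+g_1\cdot\xi$ that is nonpositive on $K$ and nonnegative on the probe. Since $x\in K$, we have $e_1\ge0$. The points of the probe with $\zeta=\pm\varepsilon$ give
$$|g_1|\delta\ge e_1+|s|\varepsilon.$$
Thus $g_1\neq0$, and we normalize to $|g_1|=L\sqrt\varepsilon/2$. Then $e_1\le\varepsilon/2$ and $|s|\le1/2$. The function $(\mu_0+\mu_1)/(1-s)$ has the required form, with $|g|\ge L\sqrt\varepsilon/4$.

By Lemma 1(a), $G$ is concave, so we may shorten $g$ to length $L\sqrt\varepsilon/8$. Also $G+\frac12|\cdot|^2$ is convex, so $G\ge3\varepsilon$ on a half-ball of radius $\sqrt\varepsilon$ centered at $y$. Contract this half-ball toward $y+g$ with all ratios in $[1/2,1]$. The resulting subset of $Y^+$ has volume at least $cL\varepsilon^{d/2}$, and $G\ge\varepsilon$ on it. Finally, $A_P-A_{P'}\ge\max\{G,0\}$. ■

**6. The upper bound.** In each chart define
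$$E_\varepsilon=\Bigl\{(y,r):\ y\in Y^+,\ \ A_{\mathbb U}(y)<r\le\max_{\mathbb U\times Y^+}q,\ \ \beta<\rho(y,r)<R\Bigr\},$$
and let $|E_\varepsilon|$ be its volume.

PROPOSITION 1. *For all small $\varepsilon$,*
$$H(C\varepsilon,\mathcal F)\le CN\Bigl(\lambda^{-2}+\log\lambda\sum_{\rm charts}|E_\varepsilon|\Bigr).\tag{5}$$

*Proof.* We assign a code to each $f\in\mathcal F$, show that functions with equal codes are $C\varepsilon$-close, and count the codes. The code has one part for each chart. Below, $h\in\mathcal F$ denotes any function with the same code as $f$.

Fix an $\varepsilon$-net of $\mathbb U$ with at most $C\varepsilon^{-n}$ points. To *record* a point $x\in\mathbb U$ means to include in the code a nearest net point and the value of $f$ there, rounded down to a multiple of $\varepsilon$. This takes $O(\lambda)$ bits and ensures $h(x)\le f(x)+3\varepsilon$.

*Step 1: Grids and levels.* Take a translate of $\sqrt\varepsilon\,\mathbb Z^d$ as the *fine grid*. A *row* is a line through a fine grid point, parallel to the first axis. By Fubini's theorem we can choose the translate, independently of $f$, so that the planar sections of $E_\varepsilon$ over the rows have total area at most $\varepsilon^{-(d-1)/2}|E_\varepsilon|$.

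For $y\in Y^+$ and $t\ge\min f$, call $(t,y)$ *bad* if at least one of the following holds:

(i) $A(t,y)-A(t+\beta,y)>\sigma^2$;

(ii) $\operatorname{dist}(x(t,y),\partial\mathbb U)>b$ and $(y,A(t,y))\in E_\varepsilon$.

Fix $y$. Since $A(\cdot,y)$ is bounded and nonincreasing, the integral of $A(t,y)-A(t+\beta,y)$ over $t$ is at most $C\beta$. So (i) holds on a set of measure at most $C/L$.

If $\operatorname{dist}(x(t,y),\partial\mathbb U)>b$, moving this minimizer down gives $A(t+s,y)\le A(t,y)-s$ for $0\le s\le b$. On such $t$, the monotone map $A(\cdot,y)$ therefore does not decrease measure. So (ii) holds on a set of measure at most the length of the section of $E_\varepsilon$ over $y$.

Averaging over $\tau\in[0,\varepsilon)$, we can choose levels $t_i=\tau+i\varepsilon$, $|i|\le1/\varepsilon+2$, such that
$$\sum_i\sum_{\rm rows}\operatorname{length}\{y\text{ in the row}:(t_i,y)\text{ is bad}\}\le C\sqrt\varepsilon\,N\bigl(|E_\varepsilon|+1/L\bigr).\tag{6}$$
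The number $\tau$ depends on $f$ and is not encoded. The $i$th levels of $f$ and $h$ differ by less than $\varepsilon$.

*Step 2: Cells.* Group the fine cubes into closed *coarse cubes* of side $m\sqrt\varepsilon$, keeping those that meet $Y$. Group the indices $i$ into *blocks* of $m^2$ consecutive ones, the last possibly shorter. A *cell* is a block together with a coarse cube. There are at most $CN/m^{n+1}$ cells.

The *minimizers* of a cell are the points $x(t_i,y)$ with $i$ in the block, $K_{t_i}\ne\emptyset$ and $y$ in the cube. Such an $(i,y)$ is a *grid pair* if $y$ is a fine grid point.

Put $V_i=\{h\le t_i+C_0\varepsilon\}$, with $C_0$ a large constant. This set is convex. We shall arrange that, for every grid pair, $V_i\ne\emptyset$ and
$$A_{V_i}(y)\le A(t_i,y)+4\varepsilon.\tag{7}$$

Let $t_-,t_+$ be the extreme levels of a cell and $y_c$ the lower corner of its cube. The cell is *thick* if $K_{t_-}=\emptyset$ or $A(t_-,y_c)-A(t_+,y_c)>T$.

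In a cell that is not thick, Lemma 1(b) shows that all minimizers minimize $q(\cdot,y_c)$ on $K_{t_+}$ up to $CT$. By Lemma 1(c), any two of them, $x$ and $\tilde x$, satisfy
$$|x-\tilde x|\le C\sqrt T,\qquad |q(x,y)-q(\tilde x,y)|\le C_1T\quad\text{for all $y$ in the cube}.\tag{8}$$
For the second bound, note that the difference is affine in $y$ with gradient $\tilde x'-x'$. We take $C_1\ge1$.

Assign each cell to the first of the following cases that applies, and include the assignment in the code.

CASE 1: *The cell is thick.* Record $x(t_i,y)$ for all its grid pairs. This gives (7). By monotonicity in $t$, at most $1+C/T$ blocks over a fixed cube are thick and have grid pairs. So at most $CN/L$ points are recorded in this case.

In the next two cases we first establish the following property.

(P) *For each grid pair $(i,y)$ of the cell there is a probe at $(x(t_i,y),y)$ which either misses $K_{t_i}$ or contains a designated point of $K_{t_i}\cap V_i$. The probe and the point do not depend on $h$.*

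CASE 2: *Some minimizer is within $b$ of $\partial\mathbb U$.* By (8), all minimizers of the cell are within $2b$ of $\partial\mathbb U$. Consider the points of the lattice $(\delta/n)\mathbb Z^d\times\varepsilon\mathbb Z$ within $4b$ of $\partial\mathbb U$. Record their nearest points in $\mathbb U$, once for all cells of this case. Their number is at most
$$Cb/(\delta^d\varepsilon)=CbL^dN\le N/L.$$
For each grid pair take a vertical probe of length $2\varepsilon$ on a line of this lattice. Any point of the probe in $\mathbb U$ is within $\varepsilon$ of a recorded point. This gives (P).

CASE 3: *For some level $t$ of the block and some $y_0$ in the cube, $\rho(y_0,r_0)\ge R$, where $r_0=A(t,y_0)$.*

Write $q_0=q(\cdot,y_0)$. By (8), the projections $x'$ of the minimizers have a $\delta/2$-net, chosen among them, of at most $C(\sqrt T/\delta)^d$ points. Lift each net point to the point $v$ with $q_0(v)=r_0-2C_1T$. Then $v$ is within $C\sqrt T$ of the minimizers. Thus $v\in B(y_0,r_0)$ and $\operatorname{dist}(v,\partial\mathbb U)\ge b/2$.

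By the definition of $\rho$, there are $k\in\mathcal F$ and $a_0\in B(y_0,r_0)$ with $k(v)-k(a_0)\ge R/2$. Put $a=a_0-(R/4)e_n$ if this point lies in $\mathbb U$, and $a=a_0$ otherwise. In either case
$$k(v)-k(a)\ge R/4\ge\varepsilon.\tag{9}$$

Let $\Delta=q_0(v)-q_0(a)\ge-2C_1T$ and $S=\Delta+\frac12|v'-a'|^2$. We claim that $S\ge R/8$. In the first case, $\Delta\ge R/4-2C_1T$. In the second, $a$ is within $R/4$ of $\partial\mathbb U$, so $|v-a|\ge b/4$. This forces $|\Delta|+|v'-a'|\ge cb$, whence $S\ge cb^2\ge R$. The claim also gives $|v'-a'|^2\le4S$.

Now
$$q_0(v+s(v-a))=q_0(v)+sS+\tfrac12s^2|v'-a'|^2.$$
Let $J$ be the segment of this ray from $v$ to the point where $q_0=r_0+2C_1T$. On $J$ we have $s\le4C_1T/S$. So the first $d$ coordinates move by at most
$$CT/\sqrt R=C\delta/\sqrt L\le\delta/2.$$
Consequently $J$ has length at most $C(\delta+T)$ and lies in $\mathbb U$. By (9) and quasi-convexity, $k\ge k(a)+\varepsilon$ on $J$.

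For each level $t_i$ of the block with $J\cap K_{t_i}\ne\emptyset$, let $w_i$ be the point of that intersection nearest to $v$. Either $w_i=v$ or $f(w_i)=t_i$. Lemma 3 applies to the points $w_i\ne v$, taken in order of decreasing level. Record $v$ and the points selected by that lemma. Then $w_i\in V_i$ for all these $i$.

Given a grid pair $(i,y)$, let $x=x(t_i,y)$ and choose $v$ with $|v'-x'|\le\delta/2$. On the corresponding $J$ we have $|\xi|\le\delta$ and
$$\zeta(w)=q_0(w)-q_0(x)+O(m\varepsilon).$$
Since $|q_0(x)-r_0|\le C_1T$, the affine function $\zeta$ increases along $J$ from below $-\varepsilon$ to above $\varepsilon$. Thus $J\cap\{\zeta\le\varepsilon\}$ is a probe. If it meets $K_{t_i}$, it contains $w_i$. This gives (P).

The total number of points recorded in this case is at most
$$C\frac N{m^{d+2}}\,(L^{3/2}m)^d\,m\lambda=CN\frac{L^{3d/2}\lambda}{m}\le CN/L.$$

CASE 4: *All remaining cells.* Here every minimizer is farther than $b$ from $\partial\mathbb U$, and $\rho(y,A(t_i,y))<R$ throughout the cell. So Lemma 2 applies at every $(t_i,y)$ of the cell that is not bad. Call such a $y$ *good* for the level $t_i$.

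Fix a level and the part of a row inside the cube. Moving along it, cut at the first grid point where the bad length accumulated since the last cut is at least $\sqrt\varepsilon$. Every piece has bad length at most $2\sqrt\varepsilon$. *Mark* the first four grid points of each piece, or all of them if there are fewer. For each mark include $i$, $y$ and $\lfloor A(t_i,y)/\varepsilon\rfloor$ in the code. There are at most $CN/m$ row segments, counted over all levels. By (6), the number of marks is therefore at most
$$M:=CN\bigl(|E_\varepsilon|+1/L\bigr).\tag{10}$$

Equality of codes gives (7) at marked points. Let $y$ be an unmarked grid point of a piece. The first three grid intervals of the piece contain a good point $y_0$. By Lemma 1(a), the envelope of the $i$th sublevel set of $h$ is at most $A(t_i,y_0)+2\varepsilon$ at $y_0$. Its minimizer is farther than $b$ from $\partial\mathbb U$, because the cell falls under Case 4 for $h$ too. Moving that minimizer down by $2\varepsilon$ shows, in the notation of Lemma 2, that
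$$u(y_0)\le t_i+3\varepsilon.$$

Divide $[y_0,y]$ into at most $m^2$ intervals of length at most $\sigma$. Choose a good point in each interval that has one, starting with $y_0$, and append $y$. The steps of this chain have lengths at most $2\sigma+g_j$, where $g_j$ is the length of the wholly bad intervals skipped. Thus $\sum g_j\le2\sqrt\varepsilon$. Every step starts at a good point, so Lemma 2 gives
$$u(y)-u(y_0)\le m^2(\beta+10\sigma^2)+2\sum g_j^2\le19\varepsilon.$$
Hence $V_i$ meets $B(y,A(t_i,y))$, which gives (7).

*Step 3: Completion of Cases 2 and 3.* Record a minimum point of $f$, and let $P$ consist of this point. Go through the nonempty sublevel sets in increasing order. At level $t_i$, first enlarge $P$ to the convex hull of $P$ and the points designated in (P) for that level.

Then examine in turn the grid pairs $(i,y)$ of Cases 2 and 3. If $A_P(y)>A(t_i,y)+4\varepsilon$, record $x(t_i,y)$ and replace $P$ by its convex hull with this point.

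During stage $i$ we have $P\subset K_{t_i}\cap V_i$. At its end, (7) therefore holds for all the pairs examined. The quantity $\int_{Y^+}A_P$ is bounded in absolute value by $C$ and never increases. By (P) and Lemma 4, each newly recorded point lowers it by at least $cL/N$. So this step records at most $CN/L$ points over all levels together.

*Step 4: Equal codes give close functions.* By (7) and Lemma 1(a), in every chart and for every nonempty $K_{t_i}$,
$$A_{V_i}\le A(t_i,\cdot)+C\varepsilon\quad\text{on }Y.\tag{11}$$
Fix $x\in\mathbb U$ and let $V=\{h\le f(x)+(C_0+1)\varepsilon\}$. In each chart there is an $i$ with $f(x)\le t_i<f(x)+\varepsilon$. Then $V_i\subset V$, and (11) gives $A_V\le q(x,\cdot)+C\varepsilon$ on $Y$.

If $x\notin V$, take a unit vector $\nu$ with $\nu\cdot(x-w)\ge\operatorname{dist}(x,V)$ for all $w\in V$. Use a chart in which $-\nu_n=\max_j|\nu_j|$. Dividing by $|\nu_n|$ gives a minorant $\ell$ of $V$ with $\nabla\ell\in[-1,1]^d$ and $\ell(x')-x_n\ge\operatorname{dist}(x,V)$. Since $x'+\nabla\ell\in Y$, Lemma 1(d) yields $\operatorname{dist}(x,V)\le C\varepsilon$.

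Thus $h\le f+C\varepsilon$ on $\mathbb U$. Exchanging $f$ and $h$ gives $\|f-h\|_\infty\le C\varepsilon$.

*Step 5: Counting the codes.* Add to the code the values $\lfloor A(t_i,y)/\varepsilon\rfloor$ for all levels and all vertices of coarse cubes, with a special symbol for empty sublevel sets. There are at most $CN/m^d\le CN/L$ such values. These values, the recorded points and the assignment of cases take at most $CN\lambda/L\le CN/\lambda^2$ bits.

By Lemma 1(a), the coarse values determine each $A(t_i,y)$ up to $Cm^2\varepsilon$. Given them, there are at most $CNm^2$ possible marks. By (10), the logarithm of the number of possible sets of marks is at most
$$CM\log(CNm^2/M)\le CM\log\lambda.$$
Summing over the charts proves (5). ■

*Proof of Theorem 2.* If $(y,r)\in E_\varepsilon$, the definitions of $\beta$ and $R$ give
$$\bigl|\lambda-\log(1/\rho(y,r))\bigr|\le C\log\lambda.$$
Fix a large $\lambda_0$. For fixed $(y,r)$, the values $\lambda\ge\lambda_0$ satisfying this inequality are comparable to $\lambda_*=\log(1/\rho(y,r))$ and lie in an interval of length $C\log\lambda_*$. Their measure with respect to $d\lambda/\log\lambda$ is therefore at most $C$. All the sets $E_\varepsilon$ lie in one bounded set, so by Fubini's theorem
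$$\int_{\lambda_0}^\infty|E_{e^{-\lambda}}|\,\frac{d\lambda}{\log\lambda}\le C.$$
Divide (5) by $N(\log\lambda)^2$ and integrate over $\lambda\ge\lambda_0$. After rescaling $\varepsilon$ by a constant, this bounds the part of (3) near zero. The rest is bounded by using $H(\varepsilon,\mathcal F)\le H(\varepsilon,\mathcal L)$. ■

**7. Application to the theorem of the alternative.** The hypothesis of Radzik's Theorem 14 survives passing to subfamilies, adding constants to the members, and restricting to segments. Any extension of that theorem with the same three stability properties must give the following.

DEFINITION 4. A family $\mathcal F$ has the *alternative property* if, whenever $f,g\in\mathcal F$, $s,t\in\mathbb R$ and $\max\{f-s,g-t\}>0$ on a closed segment $I\subset\mathbb U$, some convex combination of $f-s$ and $g-t$ is positive on $I$.

PROPOSITION 2. *A family of quasi-convex functions with the alternative property is pairwise quasi-convex.*

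*Proof.* Suppose that $\alpha f+\beta g$, with $\alpha,\beta\ge0$, is larger at some $u_2\in[u_1,u_3]$ than at both endpoints. Subtract constants so that $f(u_2)=g(u_2)=0$. One of the two functions, say $f$, is negative at $u_1$. Quasi-convexity gives $f\ge0$ on $[u_2,u_3]$. Hence $g(u_3)<0$, and so $g\ge0$ on $[u_1,u_2]$.

Write $(f,g)(u_1)=(-a_1,b_1)$ and $(f,g)(u_3)=(b_3,-a_3)$, with $a_1,a_3>0$ and $b_1,b_3\ge0$. The inequalities $\beta b_1<\alpha a_1$ and $\alpha b_3<\beta a_3$ give $b_1b_3<a_1a_3$.

On the other hand, $\max\{f,g\}\ge0$ on $[u_1,u_3]$. Apply Definition 4 with $s=t\uparrow0$ and pass to a limit of the coefficients. We obtain a convex combination of $f$ and $g$ that is nonnegative at both endpoints. Both of its coefficients must be positive, and it gives $b_1b_3\ge a_1a_3$, a contradiction. ■

THEOREM 3. *Let $n\ge2$ and $\Phi_\gamma(\varepsilon)=\varepsilon^{-(n+1)/2}(\log(1/\varepsilon))^{-\gamma}$.*

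(a) *If $\gamma>1$, then Radzik's Theorem 14 applies to a family $\mathcal F\subset\mathcal L$ with $H(\varepsilon,\mathcal F)\ge\Phi_\gamma(\varepsilon)$ for all small $\varepsilon$.*

(b) *If $\gamma<1$, then every nonempty family $\mathcal F\subset\mathcal L$ of quasi-convex functions with the alternative property satisfies*
$$\liminf_{\varepsilon\to0}H(\varepsilon,\mathcal F)/\Phi_\gamma(\varepsilon)=0.$$

*Proof.* Part (a) follows from Theorem 1. Part (b) follows from Proposition 2 and Theorem 2, since $\int^\infty\lambda^{-\gamma}(\log\lambda)^{-2}\,d\lambda$ diverges for $\gamma<1$. ■

**8. Concluding remarks.** For bounded Lipschitz families in dimension $n\ge2$, passing from convexity to pairwise poor convexity raises the largest entropy exponent from $n/2$ to $(n+1)/2$. Among quasi-convex families with the alternative property, neither this exponent nor the critical logarithmic exponent 1 can be improved.

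The integral tests (2) and (3) differ by the factor $(\log\log(1/\varepsilon))^2$. We have not determined whether this factor can be removed. In particular, the borderline case $\gamma=1$ of Theorem 3 remains open.
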